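# Pattern search with adaptive precision simulations whose error is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a continuously differentiable cost function over a box when only approximations of adjustable precision, possibly discontinuous, can be evaluated. The convergence theorem of Wetter and Polak for this problem requires an error bound that is known up to a constant. We present an algorithm that uses no information about the error. If the approximations converge uniformly on bounded sets, are bounded below, and have uniformly bounded initial level sets, then the projected gradient tends to zero along its iterates.

We also bound the total simulation work, for every error sequence and every modulus of continuity of the gradient, without the algorithm knowing either. For a Lipschitz gradient, the bound has the form of the standard bound for a finite difference method that is told the right precision in advance. No logarithmic factor is lost. The algorithm repeatedly lowers the precision, and we prove that no deterministic method that only raises it has the same guarantee.

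*Keywords:* Derivative-free optimization; Pattern search; Precision control; Worst-case complexity

## 1. Introduction

In simulation-based design, the cost function is usually defined through a system of differential and algebraic equations. A solver delivers only an approximation to it. This approximation may jump when the design changes, and it becomes more expensive as the solver tolerances are tightened. An optimization algorithm must therefore choose the precision of each simulation as well as the design.

Wetter and Polak [19, Theorems 6.4 and 6.6], see also [15], give a precision control for pattern search under which the accumulation points of the refining subsequence are stationary. They assume that the error at precision $\varepsilon$ is at most $K\varphi(\varepsilon)$. The constant $K$ may be unknown, but the algorithm computes with $\varphi$. They report that such a bound cannot be established for many commercial programs, and in their experiments they have to postulate how the global solver error depends on the local one. A wrong choice of $\varphi$ can stall the algorithm (Example 4.1).

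Much of the later work also relies on a model of the error. This is so for dynamic accuracy trust-region methods [8], for cost-optimal precision schedules [16,17], and for direct search with a controllable noise variance [1]. The finite difference methods in [2,11] do not need the noise level in advance, but they treat it as fixed. The closest result on an unknown relation between cost and error is that of Fiegel, Gabillon and Valko [5]. It concerns global optimization by hierarchical partitioning and is optimal up to logarithmic factors. We know of no earlier work bound for finding stationary points when this relation is unknown.

In this paper, we remove the function $\varphi$. Under uniform convergence on bounded sets and a boundedness assumption, all accumulation points of our iterates are stationary (Theorem 6.6). A simpler scheme, for which we give no work bound, needs no boundedness assumption (Theorem 6.9).

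Our main result is the work bound in Theorem 6.7. As a special case, suppose that there are $n$ variables, that the gradient has Lipschitz constant $L\ge1$, and that no approximation can be lowered by more than $D$ from its initial value. Let $c(\eta)$ be the unknown price of one simulation with error at most $\eta$. Then, for every $\theta\in(0,1)$, the norm of the projected gradient is at most $\theta$ at all times after the work

$$
C\,\frac{nL(D+1)}{\theta^2}\;c\!\left(\frac{\theta^2}{CnL}\right) \tag{1}
$$

has been spent, where $C$ is an absolute constant. The algorithm is given none of $c$, $L$, $D$ and $\theta$. For comparison, the standard analysis of finite difference descent with a known error requires an error of order $\theta^2/(nL)$, and a number of evaluations of order $nL/\theta^2$ times the initial gap [3,4,7]. Thus (1) has the form of the bound that is available with full information.

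In Section 7, we show that a deterministic method must sometimes lower the precision to achieve this. We also show that, for deterministic methods, uniform convergence cannot be weakened to pointwise convergence, and the iterates cannot be made to converge in general.

## 2. Nomenclature

### 2.1. Conventions

1. Superscripts index the components of a vector, $\|\cdot\|$ is the Euclidean norm, $\mathbb N=\{0,1,\dots\}$, and $[a]_+\triangleq\max\{a,0\}$.
2. The set of coordinate directions is $\mathcal H\triangleq\{\pm e_1,\dots,\pm e_n\}$, and $N\triangleq 2n$ is its cardinality.
3. For $m,i\in\mathbb N$, we use the tolerances and step lengths
$$
\delta_m\triangleq 4^{-m}/N,\qquad t_i\triangleq 2^{-i}/\sqrt N .
$$
They satisfy $t_m^2=\delta_m$ and $\delta_m/t_{2m}=1/\sqrt N$.

## 3. Minimization problem

We study the problem

$$
\min_{x\in\mathbf X}f(x),\qquad \mathbf X\triangleq\{x\in\mathbb R^n\mid l^i\le x^i\le u^i,\ i=1,\dots,n\},
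$$

where $-\infty\le l^i<u^i\le\infty$. The unconstrained case is included. Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable.

Let $r_h(x)\triangleq\sup\{t\ge0\mid x+th\in\mathbf X\}$, and let $P$ be the projection onto $\mathbf X$. We measure stationarity by $\chi(x)\triangleq\|x-P(x-\nabla f(x))\|$. In coordinates,

$$
\chi(x)^2=\sum_{h\in\mathcal H}\chi_h(x)^2,\qquad \chi_h(x)\triangleq\min\{r_h(x),[-\langle\nabla f(x),h\rangle]_+\}. \tag{2}
$$

The function $\chi$ is continuous. It vanishes exactly when $-\nabla f(x)$ lies in the normal cone to $\mathbf X$ at $x$, which is the notion of stationarity in [19]. For $\mathbf X=\mathbb R^n$, it equals $\|\nabla f(x)\|$.

We can evaluate only approximations $f_j:\mathbf X\to\mathbb R$, $j\in\mathbb N$, which need not be continuous. In the notation of [19], $f_j=f^*(\varepsilon_j,\cdot)$ for a sequence of solver tolerances $\varepsilon_j\to0$.

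**Assumption 3.1.** *The functions $f_j$ converge to $f$ uniformly on bounded subsets of $\mathbf X$.*

This follows from Assumption 3.4 of [19], but it supplies no rate to the algorithm. Next, for an initial point $x_0\in\mathbf X$, define

$$
\mathbf L\triangleq\bigcup_{j\in\mathbb N}\{x\in\mathbf X\mid f_j(x)\le f_j(x_0)\},\qquad
D\triangleq\sup_{j\in\mathbb N}\ \sup_{x\in\mathbf X}\,\bigl(f_j(x_0)-f_j(x)\bigr).
$$

**Assumption 3.2.** *The set $\mathbf L$ is bounded, and each $f_j$ is bounded below.*

This holds, for example, for nonnegative costs on a bounded box. It takes the place of Assumption 3.6 of [19], in which all level sets are taken at the single height $f_0(x_0)$. Section 6.3 dispenses with both versions.

## 4. Precision of the approximating cost functions

### 4.1. Existing precision control

In Algorithm 5.1 of [19], the choice of $\varphi$ determines in advance the mesh size $\Delta^{(j)}$ that is used with the $j$th precision, and $\Delta^{(j)}\to0$. Such a coupling can fail under our assumptions.

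**Example 4.1.** Let $\mathbf X=\mathbb R$, $f(x)=x^2$ and $x_0=1$. Let $f_j=f$, except that $f_j(1)=1-2\Delta^{(j)}$. Assumptions 3.1 and 3.2 hold. Since $f_j(1\pm\Delta^{(j)})>f_j(1)$, every iterate equals the nonstationary point $1$.

### 4.2. Work and error

We charge $4^j$ units of work for one evaluation of $f_j$. This amounts to indexing the solver settings by their cost. For instance, $f_j$ can be the finest discretization that fits into $4^j$ units of computing time. The convention matters only for statements about work.

Let $\mathbf U$ be the convex set of all points of $\mathbf X$ within distance $1$ of the convex hull of $\mathbf L$. The following quantities are used only in the analysis:

$$
\begin{aligned}
\eta_j&\triangleq\sup\{|f_i(x)-f(x)|\mid i\ge j,\ x\in\mathbf U\},\\
\omega(t)&\triangleq\sup\{\|\nabla f(x)-\nabla f(y)\|\mid x,y\in\mathbf U,\ \|x-y\|\le t\},\\
\gamma(\delta)&\triangleq\inf_{t>0}\max\{\omega(t),\,t,\,\delta/t\}.
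\end{aligned}
$$

We allow the value $+\infty$. One may think of $\gamma(\delta)$ as the accuracy of a difference quotient with the best step length when the function values have error $\delta$. The function $\gamma$ is nondecreasing, and

$$
\sqrt\delta\le\gamma(\delta)\le\max\{\omega(\sqrt\delta),\sqrt\delta\}. \tag{3}
$$

Subdividing segments in $\mathbf U$ shows that $\omega(\lambda t)\le2\lambda\omega(t)$ for $\lambda\ge1$. For $x,x+v\in\mathbf U$, the Mean Value Theorem gives

$$
|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\|v\|\,\omega(\|v\|). \tag{4}
$$

## 5. Optimization algorithm

We first describe a search that uses a single approximation $g=f_j$, and then the precision control. The search returns a point together with nested finite sets $\mathbf S_0\subset\dots\subset\mathbf S_M$, which we call *certificates*. If $g$ is accurate to $\delta_m/4$ on $\mathbf S_m$, then the point is approximately stationary, however wrong $g$ is elsewhere.

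The search keeps a separate mesh size $\Delta_m$ for each *grade* $m\in\{0,\dots,M\}$. Grade $m$ is *active* as long as $\Delta_m\ge t_{2m}$. Consider an active grade $m$ at the current point $x$. For $h\in\mathcal H$ with $x+\Delta_mh\in\mathbf X$, let

$$
d_h\triangleq[g(x)-g(x+\Delta_mh)]_+,\qquad s_h\triangleq\min\Bigl\{r_h(x),\frac{\Delta_md_h}{5\delta_m}\Bigr\}.
$$

For the other $h$, let $s_h\triangleq0$. Put $\sigma\triangleq(\sum_hs_h^2)^{1/2}$. If $\sigma>\sqrt N\Delta_m$, we say that the grade *proposes* the point

$$
y\triangleq x+\lambda\sum_{h\in\mathcal H}s_hh,\qquad \lambda\triangleq\frac{\sqrt N\Delta_m}{\sigma}<1. \tag{5}
$$

Since $0\le s_h\le r_h(x)$, we have $y\in\mathbf X$ and $\|y-x\|\le\sqrt N\Delta_m\le1$.

We say that the grade has a *dip* if, for some $h$ with $x+\Delta_mh\in\mathbf X$ and some $i\le2m$ with $t_i<\Delta_m$,

$$
g(x+t_ih)<\min\{g(x),g(x+\Delta_mh)\}-\delta_m. \tag{6}
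$$

Finally, let $\mathbf P_m(x)\triangleq\{x+t_ih\mid 0\le i\le2m,\ h\in\mathcal H\}\cap\mathbf X$.

**Algorithm 5.1 (Fixed precision search).**

> **Data.** An approximation $g$, an integer $M\ge0$, and a point $z\in\mathbf L$.
>
> **Step 0.** Let $x$ minimize $g$ over $\{x_0,z\}$. For $m=0,\dots,M$, set $\Delta_m=t_m$ and $\mathbf Z_m=\emptyset$.
>
> **Step 1. Poll.** Examine the active grades in decreasing order until one of them, say $m$, proposes a point $y$. If none does, go to Step 2.
> If $g(y)\le g(x)-4^{-m}$, replace $x$ by $y$. We call this a *move of weight* $4^{-m}$.
> Otherwise, let $\mathbf Z_m$ consist of $x$, $y$ and the feasible points $x+\Delta_mh$, and then halve $\Delta_m$.
> In both cases, repeat Step 1.
>
> **Step 2. Check the shorter steps.** Evaluate $g$ at the remaining points of $\mathbf P_M(x)$. If some active grade has a dip, pick one such grade $m$, let $\mathbf Z_m$ consist of the three points in (6), halve $\Delta_m$, and go to Step 1.
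>
> **Step 3.** Return $x$, the sets
> $$\mathbf S_m\triangleq\{x_0,x\}\cup\mathbf P_m(x)\cup\mathbf Z_0\cup\dots\cup\mathbf Z_m,\qquad m=0,\dots,M,$$
> and the values of $g$ on them, all of which have already been computed.

Every current point lies in $\mathbf L$, so every evaluated point lies in $\mathbf U$.

Several ingredients are familiar. Sufficient decrease and its use in counting steps are standard in direct search [12,18]. The step (5), which may leave the mesh, is a finite difference step of the kind used in [7,10,11]. Adapting to unknown smoothness by backtracking at a fixed tolerance follows Nesterov's universal methods [14].

We now turn to the precision control. Iteration $k$ starts with $f_k$ and then uses *cheaper* approximations for *finer* searches. A move of weight $4^{-M}$ made with $f_{k-M}$ costs about $n4^{k-M}$ units. A unit of decrease therefore has the same price at every precision, and all precisions can share one budget. This is why no logarithmic factor appears.

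At some unknown stage, the cheap approximations become too inaccurate. Occasional audits with $f_k$ limit the work that they can waste. A final pass checks the certificates at increasing precision and selects one of the results. This pass is modeled on Lepski's method in adaptive estimation [13].

**Algorithm 5.2 (Precision control).**

> **Data.** An initial point $x_0\in\mathbf X$.
>
> **Step 0.** Set $k=1$.
>
> **Step 1. Search at decreasing precision.** Write $g_m\triangleq f_{k-m}$ and $y_{-1}\triangleq x_{k-1}$. For $M=0,1,\dots,k$, call Algorithm 5.1 with data $(g_M,M,y_{M-1})$. Denote its output by $y_M$ and $\mathbf S_{M,0},\dots,\mathbf S_{M,M}$.
>
> During these calls, keep the total weight $\Theta$ of all moves made in iteration $k$. When a move makes $\Theta\ge2\ell$ for the first time, $\ell=1,2,\dots$, perform *audit* $\ell$ at the new point $x$. The audit fails if
> $$g_0(x)>g_0(x_0)-\ell .$$
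> In that case, discard the running call and go to Step 2.
>
> **Step 2. Verify at increasing precision.** Let $\bar M$ be the index of the last completed call, and set $M=\bar M$. For $m=\bar M-1,\dots,0$, evaluate $g_m$ on $\mathbf S_{M,m}$, and replace $M$ by $m$ if $|g_m-g_M|>\delta_m/8$ at some point of this set.
>
> **Step 3.** Set $x_k=y_M$, increase $k$ by one, and go to Step 1.

The iterates $x_k$ play the role of the refining subsequence in [19]. We write $x(W)$ for the last iterate that has been completed within total work $W$, with $x(W)=x_0$ if there is none.

## 6. Convergence results

### 6.1. Fixed precision search

We begin by counting evaluations.

**Proposition 6.1.** *Consider a call of Algorithm 5.1, complete or not, whose moves have total weight $\Theta_M$. It uses at most*
$$
(N+1)4^M\Theta_M+4N(M+1)^3
$$
*evaluations of $g$. If it is complete, then $\operatorname{card}\mathbf S_m\le4N(m+1)$.*

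**Proof.** Let a new round begin at each entry into Step 1. A round that ends with a move of weight $4^{-m}$ uses at most $(M-m+1)N+1\le(N+1)4^{M-m}$ evaluations. These rounds give the first term.

Every other round ends with a halving or is the last one, and it uses at most $(2M+1)N+1$ evaluations. The mesh size of grade $m$ is halved at most $m+1$ times, so there are at most $2(M+1)^2$ such rounds. Together with the two evaluations of Step 0, they use at most
$$
2(M+1)^2\bigl((2M+1)N+2\bigr)\le4N(M+1)^3
$$
evaluations. Finally, $\operatorname{card}\mathbf S_m\le2+(2m+1)N+(m+1)(N+2)\le4N(m+1)$. □

The set $\mathbf Z_m$ records the reason for the last halving. If its values are accurate, then the halving was caused by the variation of $\nabla f$.

**Proposition 6.2.** *Suppose that $\Delta_m$ is halved from the value $\Delta$, and that $|g-f|\le\delta_m/4$ on the set $\mathbf Z_m$ recorded at that time. Then $\Delta\,\omega(\Delta)>\delta_m$.*

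**Proof.** Write $\delta=\delta_m$. Suppose first that the cause is a dip. By (6), $f(x+t_ih)$ lies more than $\delta/2$ below both $f(x)$ and $f(x+\Delta h)$. Hence $\langle\nabla f,h\rangle$ is less than $-\delta/(2\Delta)$ at one point of the segment from $x$ to $x+\Delta h$, and greater than $\delta/(2\Delta)$ at another. Thus $\omega(\Delta)>\delta/\Delta$.

Suppose now that the cause is a rejected proposal $y$. If $s_h>0$, then $g(x)-g(x+\Delta h)=d_h\ge5\delta s_h/\Delta$, and (4) gives
$$
\langle\nabla f(x),h\rangle\le-\frac{5\delta s_h}{\Delta^2}+\frac{\delta}{2\Delta}+\omega(\Delta).
$$
We multiply by $\lambda s_h$ and sum over $h$. Since $\lambda\sigma^2\ge N\Delta^2$ and $\lambda\sum_hs_h\le\lambda\sqrt N\sigma=N\Delta$, we obtain
$$
\langle\nabla f(x),y-x\rangle\le-\tfrac92N\delta+N\Delta\,\omega(\Delta).
$$
For $v=y-x$, the right side of (4) is at most $\sqrt N\Delta\,\omega(\sqrt N\Delta)\le2N\Delta\,\omega(\Delta)$. Because $y$ was rejected and $4^{-m}=N\delta$,
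$$
-N\delta<g(y)-g(x)\le f(y)-f(x)+\tfrac12\delta\le-4N\delta+3N\Delta\,\omega(\Delta).
$$
This proves the claim. □

**Proposition 6.3 (Certificates).** *Suppose that Algorithm 5.1 returns $x$, and that $|g-f|\le\delta_m/4$ on $\mathbf S_m$ for some $m\le M$. Then*
$$
\min\{1,\chi(x)\}\le20\sqrt n\,\gamma(\delta_m),\qquad f(x)\le f(x_0)+\delta_m/2 .
$$

**Proof.** The second inequality follows from $g(x)\le g(x_0)$. For the first, write $\delta=\delta_m$ and let $\Delta$ be the final value of $\Delta_m$. Fix $t>0$ and put
$$
\mu\triangleq\max\{\omega(t),t,\delta/t\}\ge\sqrt\delta .
$$
Since $14\sqrt N\le20\sqrt n$, it suffices to show that $\min\{1,\chi(x)\}\le14\sqrt N\mu$.

If $t<t_{2m}$, then $\mu>\delta/t_{2m}=1/\sqrt N$, and we are done. If $t\ge t_{2m}$ and grade $m$ is inactive, then its last halving was from $t_{2m}$. Proposition 6.2 gives $\mu\ge\omega(t_{2m})>1/\sqrt N$, and we are done again.

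So assume that $t\ge t_{2m}$ and $\Delta\ge t_{2m}$. Let $\tau=t_i$ be the largest step length not exceeding $\min\{t,\Delta\}$. Then $i\le2m$ and $\omega(\tau)\le\mu$. We claim that
$$
\Delta\le\delta/\tau\le2\mu. \tag{7}
$$
The left inequality holds because $\tau\Delta\le t_m^2=\delta$. For the right one, there are three cases.

- If $t<2\Delta$, then $\tau>t/2$, so $\delta/\tau\le2\delta/t\le2\mu$.
- If $t\ge2\Delta$ and $\Delta_m$ was never halved, then $\tau=\Delta=\sqrt\delta$, so $\delta/\tau\le\mu$.
- If $t\ge2\Delta$ and $\Delta_m$ was halved, then $\tau=\Delta$, and Proposition 6.2 for the last halving gives $\delta/\Delta<2\omega(2\Delta)\le2\mu$.

Next, with $s_h$ computed for grade $m$ at the returned point, we show that
$$
\chi_h(x)\le(4+10s_h/\Delta)\,\mu\qquad\text{for all }h\in\mathcal H. \tag{8}
$$
If $r_h(x)<\Delta$ or $s_h=r_h(x)$, this follows from $\chi_h(x)\le r_h(x)$ and $\Delta\le2\mu$. Otherwise, $x+\Delta h\in\mathbf X$ and $d_h=5\delta s_h/\Delta$. We then have
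$$
g(x)-g(x+\tau h)\le d_h+\delta .
$$
This is immediate if $\tau=\Delta$, and it holds for $\tau<\Delta$ because there is no dip. Both points belong to $\mathbf S_m$, so (4) yields
$$
-\langle\nabla f(x),h\rangle\le\omega(\tau)+\Bigl(\frac32+\frac{5s_h}{\Delta}\Bigr)\frac\delta\tau .
$$
Together with (7), this gives (8).

At termination, grade $m$ proposes no point, so $\sigma\le\sqrt N\Delta$. By (2), (8) and the triangle inequality,
$$
\chi(x)\le4\sqrt N\mu+10\mu\sigma/\Delta\le14\sqrt N\mu. \qquad\square
$$

### 6.2. Precision control

The cost of an iteration can be bounded without reference to the errors $\eta_j$.

**Proposition 6.4.** *Suppose that $D<\infty$. Then every iteration of Algorithm 5.2 is well defined and finite, and iterations $1,\dots,k$ together use at most $10n(D+11)4^k$ units of work.*

**Proof.** Audit $\ell$ can pass only if $\ell\le D$. Since weights are at most $1$, an iteration contains at most $D+1$ audits, and $\Theta\le2D+3$ throughout. By Proposition 6.1, Step 1 is finite. During the call with $M=0$, we have $g_0(x)\le g_0(x_0)-\Theta$, so no audit fails. Hence $\bar M$ exists.

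An evaluation of $g_m$ costs $4^{k-m}$. By Proposition 6.1, the calls, the audits and the verification in iteration $k$ cost at most
$$
4^k\Bigl[(N+1)(2D+3)+4N\sum_{M\ge0}\frac{(M+1)^3}{4^M}+(D+1)+4N\sum_{m\ge0}\frac{m+1}{4^m}\Bigr].
$$
The two series sum to $176/27$ and $16/9$. Since $N+1\le3n$, the bracket is at most
$$
3n(2D+3)+n(D+1)+67n=7n(D+11).
$$
Summing over the iterations multiplies the bound by at most $4/3$. □

The next result shows that the inaccurate approximations cannot spoil what the accurate ones achieve.

**Proposition 6.5.** *Suppose that $D<\infty$. Let $k\ge1$ and $0\le p\le k$ satisfy $\eta_{k-p}\le\delta_p/8$. Then*
$$
\min\{1,\chi(x_k)\}\le20\sqrt n\,\gamma(\delta_p),\qquad f(x_k)\le f(x_0)+\delta_p/2 .
$$

**Proof.** Each of $g_0,\dots,g_p$ is within $\delta_p/8$ of $f$ on $\mathbf U$.

We first show that calls $0,\dots,p$ are completed. In these calls, a move of weight $4^{-m}$ has $m\le p$, so it lowers $f$ by at least $4^{-m}-\delta_p/4\ge\frac34\,4^{-m}$. Call $0$ starts at a point where $f\le f(x_0)+\delta_p/4$. For $1\le M\le p$, call $M$ starts at a point where $f\le f(y_{M-1})+\delta_p/4$. If audit $\ell$ occurs during these calls, it follows that
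$$
g_0(x)-g_0(x_0)\le-\tfrac34\cdot2\ell+(p+2)\frac{\delta_p}{4}\le-\tfrac32\ell+\tfrac14\le-\ell .
$$
The audit passes. Hence $\bar M\ge p$.

Now consider the value of $M$ in Step 2 just after the test with $m=p$, or at the start of Step 2 if $\bar M=p$. Either $M=p$, or $M>p$ and that test found no discrepancy. In both cases, $|g_p-g_M|\le\delta_p/8$ on $\mathbf S_{M,p}$. Therefore
$$
|f-g_M|\le\delta_p/4\quad\text{on }\mathbf S_{M,p}. \tag{9}
$$
For $m<p$, the set $\mathbf S_{M,m}$ is contained in $\mathbf S_{M,p}$, so on it
$$
|g_m-g_M|\le\tfrac38\delta_p<\tfrac18\delta_m .
$$
Thus no later test changes $M$, and $x_k=y_M$. By (9), Proposition 6.3 applies to call $M$ with grade $p$. □

We can now prove convergence without an error bound.

**Theorem 6.6 (Convergence to stationary points).** *Under Assumptions 3.1 and 3.2, the iterates of Algorithm 5.2 are bounded and satisfy*
$$
\lim_{k\to\infty}\chi(x_k)=0,\qquad\limsup_{k\to\infty}f(x_k)\le f(x_0).
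$$
*In particular, accumulation points exist, and each of them is stationary.*

**Proof.** The set $\mathbf U$ is compact and contains the iterates. Hence $\eta_j\to0$, and $\omega(t)\to0$ as $t\to0$. For each $j$, the gap $f_j(x_0)-\inf_{\mathbf X}f_j$ is finite and is at most $f(x_0)-\min_{\mathbf U}f+2\eta_j$. Therefore $D<\infty$.

For fixed $p$, Proposition 6.5 applies to all sufficiently large $k$. Let $k\to\infty$ and then $p\to\infty$. By (3), $\gamma(\delta_p)\to0$, which gives both limits. The last assertion follows from the continuity of $\chi$. □

In the next theorem, $\eta_j$ is the error at precision $j$, and $W/4^j$ is the number of evaluations that the whole budget would buy at that precision. The algorithm attains the best compromise between the two at every time.

**Theorem 6.7 (Work bound for an unknown error).** *Suppose that $D<\infty$. For every $W>0$, Algorithm 5.2 satisfies*
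$$
\min\{1,\chi(x(W))\}\le20\sqrt n\;\inf_{j\in\mathbb N}\ \gamma\!\left(\max\Bigl\{32\eta_j,\ \frac{80(D+11)\,4^j}{W}\Bigr\}\right). \tag{10}
$$

**Proof.** Let $x_k$ be the last completed iterate. Since iteration $k+1$ is not complete, Proposition 6.4 gives
$$
W<10n(D+11)4^{k+1}=20N(D+11)4^k .
$$
Fix $j$, and let $\beta$ be the argument of $\gamma$ in (10). Then $\beta/4>4^{j-k}/N$.

If $\beta\ge1/N$, then $20\sqrt n\,\gamma(\beta)>1$ by (3), and there is nothing to prove. Otherwise, choose $p\ge1$ with $\beta/4<\delta_p\le\beta$. From $\delta_p>4^{j-k}/N$ we get $p<k-j$. Hence
$$
\eta_{k-p}\le\eta_j\le\beta/32<\delta_p/8 .
$$
Proposition 6.5 and $\gamma(\delta_p)\le\gamma(\beta)$ complete the proof. □

Define the price of accuracy $\eta$ by $c(\eta)\triangleq\inf\{4^j\mid\eta_j\le\eta\}$.

**Corollary 6.8.** *Suppose that $D<\infty$ and that $\omega(t)\le Lt^\nu$ for $t\le1$, where $L\ge1$ and $0<\nu\le1$.*

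1. *Let $\theta\in(0,1)$ and $\delta\triangleq L^{-1/\nu}\bigl(\theta/(20\sqrt n)\bigr)^{1+1/\nu}$. Then $\chi(x(W))\le\theta$ for all*
$$
W\ge80(D+11)\,c(\delta/32)/\delta .
$$
2. *If $\eta_j=O(4^{-aj})$ for some $a>0$, then $\chi(x(W))=O\bigl(W^{-\frac{a}{1+a}\cdot\frac{\nu}{1+\nu}}\bigr)$ as $W\to\infty$.*

**Proof.** For $\delta\le1$, the choice $t=(\delta/L)^{1/(1+\nu)}$ shows that $\gamma(\delta)\le L^{1/(1+\nu)}\delta^{\nu/(1+\nu)}$. In (10), take $4^j=c(\delta/32)$ for the first claim. For the second, take $4^j$ within a factor of $4$ of $W^{1/(1+a)}$. □

For $\nu=1$, we have $\delta=\theta^2/(400nL)$, and the first claim gives (1).

### 6.3. Unbounded level sets

If no work bound is required, Assumption 3.2 can be dropped by using a simpler scheme. The following theorem reaches the conclusion of Theorems 6.4 and 6.6 of [19] without the function $\varphi$ and without any assumption on level sets.

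**Theorem 6.9.** *Let Assumption 3.1 hold. For each $k\ge1$, start at $x=x_0$ and repeatedly move to a feasible point $y=x+2^{-i}h$, with $0\le i\le k$ and $h\in\mathcal H$, that satisfies $f_k(y)\le f_k(x)-2^{-k}$. Stop when there is no such point or when $4^k$ moves have been made, and call the result $x_k$. Then every accumulation point of $\{x_k\}$ is stationary.*

**Proof.** Consider a subsequence with $x_k\to x^*$. Along it, $f_k(x_k)\to f(x^*)$ and $f_k(x_0)\to f(x_0)$. Since $4^k$ moves would lower $f_k$ by at least $2^k$, the limit on the number of moves is not reached for large $k$ in the subsequence.

Let $2^{-i}<r_h(x^*)$. For large $k$ in the subsequence, $x_k+2^{-i}h$ is feasible and $f_k(x_k+2^{-i}h)>f_k(x_k)-2^{-k}$. In the limit, $f(x^*+2^{-i}h)\ge f(x^*)$. Letting $i\to\infty$ gives $\langle\nabla f(x^*),h\rangle\ge0$ whenever $r_h(x^*)>0$. By (2), $\chi(x^*)=0$. □

## 7. Limits of precision control

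In this section, a *method* is any deterministic procedure that chooses the pairs $(j,x)$ at which $f_j(x)$ is evaluated from the values seen so far, and that forms each iterate in $\mathbf X$ after finitely many evaluations.

### 7.1. Lower bounds on the work

Let $\mathbf X=\mathbb R^n$, and let $\mathcal F_B$ be the class of functions with $|f|\le B$ whose gradient has Lipschitz constant $B$. By *exact data* we mean that $f_j=f$ for all $j$.

**Proposition 7.1.** *Run a method on exact data for some $f\in\mathcal F_1$, and suppose that it uses only indices $j\le J$ within work $W$. Let $0<\eta\le1$. Then there are $\tilde f\in\mathcal F_2$ and approximations to $\tilde f$, with error at most $\eta$ for $j\le J$ and zero for $j>J$, for which the method produces the same $x(W)$ and $\|\nabla\tilde f(x(W))\|\ge\sqrt\eta$.*

**Proof.** Let $z=x(W)$ and
$$
\tilde f(x)\triangleq f(x)\pm\eta\sin\bigl((x^1-z^1)/\sqrt\eta\bigr),
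$$
with the sign chosen so that $|\partial_1\tilde f(z)|\ge\sqrt\eta$. Use $f$ as the approximation for $j\le J$, and $\tilde f$ for $j>J$. □

For example, if the errors are at most $(j+1)^{-a}$ with $a>0$, no method can guarantee a gradient norm below $(1+\log_4W)^{-a/2}$ on $\mathcal F_2$, even if it knows $a$. For fixed $n$ and $a$, the bound (10) with $j=\lfloor\frac12\log_4W\rfloor$ has this order.

At the other extreme, for exact data, the order $\theta^{-2}$ in (1) is optimal up to logarithmic factors among deterministic methods on $\mathbb R^n$, for every fixed $n\ge4$ [20, Theorem 4]. We do not claim that (10) is minimax optimal for every intermediate error sequence.

We next consider methods that, like the one in [19], never decrease the precision. We use the following result of Hollender and Zampetakis [9, Theorem 3.2]. There is a $\kappa_0>0$ such that, for all small $\theta$, a deterministic algorithm that finds a point with $\|\nabla f\|\le\theta$ for every $f\in\mathcal F_1$ on $\mathbb R^2$ needs at least $\kappa_0/\theta$ evaluations in the worst case.

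**Theorem 7.2 (The precision must be lowered).** *Let $\mathbf X=\mathbb R^2$ and $0<a<1$. Consider a method whose successive evaluations have nondecreasing indices $j$. Suppose that there are $C>0$ and $W_0\ge1$ such that*
$$
\|\nabla f(x(W))\|\le CW^{-a/(2+2a)} \tag{11}
$$
*for all $W\ge W_0$, all $f\in\mathcal F_2$, and all approximations with $|f_j-f|\le4^{-aj}$. Then there is a $\kappa>0$ such that, on exact data and for all large $W$,*
$$
\sup_{f\in\mathcal F_1}\|\nabla f(x(W))\|\ge\kappa W^{-a/(1+a)} .
$$

**Proof.** Run the method on exact data for $f\in\mathcal F_1$. For $W\ge W_0$, let $J$ be the largest index used within work $W$, with $J=0$ if there is none. Proposition 7.1 with $\eta=4^{-aJ}$ and (11) give
$$
4^J\ge C^{-2/a}W^{1/(1+a)} .
$$
Every later evaluation costs at least $4^J$. Hence at most $2C^{2/a}W^{a/(1+a)}$ evaluations are completed between work $W$ and work $2W$. At most $W_0$ evaluations are completed within work $W_0$.

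Summing over successive doublings of $W_0$ shows that $x(W)$ is found with at most $C'W^{a/(1+a)}$ evaluations, where $C'$ does not depend on $f$ or $W$. The claim follows from the cited lower bound with $\theta=\kappa_0W^{-a/(1+a)}/(2C')$. □

By (10), Algorithm 5.2 satisfies (11) and also achieves $O(W^{-1/2})$ on exact data, uniformly over these classes. Since $a/(1+a)<1/2$, no method that only raises the precision can do both.

### 7.2. Limits of the convergence theorem

**Theorem 7.3.** *Let $\mathbf X=[0,1]^2$. Consider any method whose accumulation points are all stationary whenever Assumptions 3.1 and 3.2 hold.*

1. *There are smooth $f_j$, converging uniformly to a smooth $f$, for which its iterates do not converge.*
2. *There are smooth, uniformly bounded $f_j$, converging pointwise to a linear $f$, for which its iterates have a nonstationary accumulation point.*

**Proof.** We use a diagonal construction of the kind introduced by Gold [6]. Let $v_1,v_2,\dots$ be smooth functions, and let $\Sigma_i$ be the set of stationary points of $v_i$ on $\mathbf X$. Put $J_0=k_0=0$.

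Suppose that $f_j$ has been fixed for $j<J_{i-1}$, and provisionally set $f_j=v_i$ for all other $j$. These data satisfy both assumptions with cost function $v_i$. By compactness, some iterate $x_{k_i}$ with $k_i>k_{i-1}$ lies within $1/i$ of $\Sigma_i$. Choose $J_i>J_{i-1}$ larger than every index used to compute this iterate, and fix $f_j=v_i$ for $J_{i-1}\le j<J_i$. Later choices do not affect $x_{k_i}$. For the resulting sequence $\{f_j\}$, therefore, $\operatorname{dist}(x_{k_i},\Sigma_i)\to0$.

For the first claim, take $v_i(x)=(-1)^i(x^1+x^2)/i$. These functions converge uniformly to zero, and $\Sigma_i$ alternates between $\{(1,1)\}$ and $\{(0,0)\}$.

For the second claim, let $\psi(w)\triangleq we^{1-w}$ and take
$$
v_i(x)=x^1+x^2-2(1+x^1)\,\psi(ix^2).
$$
These functions are uniformly bounded and converge pointwise to $f(x)=x^1+x^2$. Put $w=ix^2$.

- If $w\le1/2$, then $\psi'(w)>1/2$, so $\partial_2v_i<0$ while $x^2<1$. The point is not stationary.
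- If $w\ge1$, then $\psi'(w)\le0$, so $\partial_2v_i>0$ while $x^2>0$. The point is not stationary.
- If $1/2<w<1$, then $\partial_1v_i=1-2\psi(w)<0$, so stationarity requires $x^1=1$.

Thus $\Sigma_i\subset\{1\}\times[0,1/i]$, and $x_{k_i}\to(1,0)$. This point is not stationary for $f$. □

## 8. Conclusion

Pattern search with adaptive precision simulations does not need a known error bound. Uniform convergence on bounded sets is enough for all accumulation points to be stationary. When the decrease available to the approximations is uniformly bounded, a single algorithm satisfies the work bound (10) for every error sequence and every modulus of continuity of the gradient. For Lipschitz gradients, this bound has the same form as the standard one for a known error.

The algorithm performs its finest searches with its cheapest simulations and checks the results afterwards with more precise ones. We have shown that some lowering of the precision is unavoidable for a deterministic method with this guarantee. Our results are worst-case statements. The constants have not been tuned, and the algorithm has not been tested numerically.
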